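\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\cH}{\mathsf{H}}
\newcommand{\cW}{\mathsf{W}}
\newcommand{\Lock}{\mathsf{Lock}}
\newcommand{\go}{\rightsquigarrow}

\title{\LARGE\bf Aggregate Fictitious Play Beyond Polymatrix Games:\\ Exploration Replaces Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregate fictitious play (agg-FP) lets the agents of an anonymous game learn from action counts and noisy rewards. It is known to approach the approximate Nash equilibria when the game is polymatrix and these equilibria attract the best-response dynamics. For the same algorithm, we prove a convergence theorem that needs neither hypothesis. In every anonymous game without improvement cycles or ties, and for every small exploration probability, the greedy actions settle almost surely at an exact pure Nash equilibrium. This covers generic potential games, including congestion games with nonlinear costs. The result holds for a range of step sizes containing the original choice, for which the settling time has a stretched-exponential tail. We also exhibit a game in which agg-FP converges while fictitious play is drawn to a cycle.
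\end{abstract}

\section{Introduction}

Fictitious play (FP) \cite{brown} asks each agent to best respond to the past behavior of the others. If rewards must be estimated along the way, the agent faces a table whose size is exponential in the number of agents. For anonymous games, Kara and Ba\c{s}ar \cite{kb} avoid this cost by indexing both beliefs and reward estimates by action counts. Their algorithm, \emph{two-timescale agg-FP}, explores with probability $\delta$ and otherwise acts greedily. Their main theorem states that its empirical action frequencies approach the set of $\epsilon$-Nash equilibria, provided that the game is polymatrix and this set attracts the $\delta$-greedy best-response (BR) dynamics. They apply it to zero-sum and potential games.

The polymatrix hypothesis is restrictive. Averaging over permutations of the opponents shows that an anonymous polymatrix reward is \emph{affine} in the counts, which excludes typical congestion costs. The hypothesis is also central to the proof in \cite{kb}, since it makes agg-FP choose the same actions as FP. Without it the two differ, and \cite{kb} asks whether agg-FP can converge where FP fails.

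In a general game, agg-FP responds to the empirical \emph{joint} play of the opponents, so it is a form of joint strategy FP. The closest result on that rule is due to Marden, Arslan and Shamma \cite{mas}. They prove convergence to a pure equilibrium in games without improvement cycles or ties. However, their agents know their rewards and have \emph{inertia}: each one repeats its last action with positive probability, so that agents sometimes move one at a time. Model-free rules for such games \cite{myas,chapman,ay} likewise use inertia or sampling from a finite memory. For two agents, Berger \cite{berger} obtains convergence by alternating the updates. Agg-FP has none of these devices. Its agents revise simultaneously, and they even explore simultaneously.

We show that the randomness already present in agg-FP is enough. Our results are the following.
\begin{itemize}
\item In every anonymous game without improvement cycles or ties, and for small $\delta$, the greedy actions of two-timescale agg-FP are eventually constant and form an \emph{exact} Nash equilibrium (Theorem~\ref{thm} and Corollary~\ref{cor}). The algorithm is unchanged, the game need not be polymatrix, and nothing is assumed about the BR dynamics.
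\item We bound the tail of the settling time and give an almost sure rate for the empirical frequencies. The reward estimates need not run on the faster timescale.
\item We construct an anonymous game in which agg-FP converges almost surely, whereas FP approaches a cycle with positive probability (Proposition~\ref{prop}). This answers the question of \cite{kb} for the $\delta$-greedy algorithms.
\end{itemize}

To our knowledge, convergence of simultaneous joint strategy FP without inertia in this class is new even for known rewards. Other guarantees concern different algorithms, such as smoothed responses in zero-sum polymatrix games \cite{fow}, learning of coarse correlated equilibria from aggregates \cite{hmc}, and random search \cite{gl}. Our theorem does not cover games with improvement cycles, such as rock-paper-scissors, for which \cite{kb} remains the reference.

The proof borrows two ideas. One is the improvement principle \cite{msela,berger}: an action can overtake the current best response only by doing better against current play. The other is to exhibit a path to absorption whose probability is bounded below \cite{young,mas}. Simultaneous switches and reward noise both break the improvement principle, and they act on different scales. Our work lies in constructing the path despite them.

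\noindent\textbf{Preliminary Notation.} We write $[n]=\{1,\dots,n\}$, $\mathds{1}\{y\}$ for the unit vector indexed by $y$, and $\mathds{1}_{\{\cdot\}}$ for an indicator. The positive constants $c,C$ may change between occurrences. They may depend on the game and on fixed parameters, but never on the stage or the history. The same uniformity applies to $o(1)$ and to ``large $k$.''

\section{Framework and Problem Description}

\subsection{Anonymous Games with Random Payoffs}

There are $N\ge2$ agents with a common action set $\mathbb{A}=[n]$, $n\ge2$. For a profile $a$, the count vector of the opponents of $i$ is $x^{-i}=\sum_{j\ne i}\mathds{1}\{a^j\}$, and $\mathbb{X}$ is the set of such vectors. At stage $k$ the agents play $A_k$, with counts $X_k^{-i}$, and agent $i$ receives $R^i_k=r^i_{\Theta^i_k}(A_k)$. The shocks $\Theta^i_k$ are independent across agents and stages, and their laws do not depend on $k$. Rewards are bounded. Anonymity means that $r^i_\theta(a)$ depends on $a$ only through $(a^i,x^{-i})$.

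Let $u^i(a)=\bar r^i(a^i,x^{-i})$ be the mean reward, $\G$ the game with rewards $u^i$, and $\Delta=\max_i(\max u^i-\min u^i)$. The set $\mathbb{NE}_\epsilon(\G)$ consists of the mixed profiles from which no agent can gain more than $\epsilon$ by deviating.

\subsection{Improvements and Potentials}

A change of action by one agent is an \emph{improvement} if it strictly raises that agent's reward, and a \emph{tie} if it leaves that reward unchanged. A game is \emph{acyclic} if improvements form no cycle. Equivalently, some function $\Phi$ on profiles strictly increases along every improvement; it is called a generalized ordinal potential \cite{ms}. In particular, every \emph{weighted potential game} is acyclic. These are the games for which
\[
u^i(b,a^{-i})-u^i(a)=\omega_i\big(\Psi(b,a^{-i})-\Psi(a)\big)
\]
holds for some function $\Psi$ and weights $\omega_i>0$.

\subsection{The Algorithm and Problem Statement}

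We recall Algorithm~1 of \cite{kb}, writing $\hat Q_k$ for the table after stage $k$. Fix $\delta\in(0,1)$ and
\[
\alpha_k=(k+1)^{-p},\quad \beta_k=(k+1)^{-q},\quad p,q\in(1/2,1].
\]
The table starts at zero and $A_0$ is arbitrary. After stage $k$, agent $i$ changes only the entry $(b,x)=(A^i_k,X^{-i}_k)$. If this is the $m$-th visit to that entry, then
\begin{align*}
\hat Q^i_k(b,x)&=(1-\beta_m)\hat Q^i_{k-1}(b,x)+\beta_mR^i_k,\\
\hat\mu^i_k&=(1-\alpha_k)\hat\mu^i_{k-1}+\alpha_k\mathds{1}\{X^{-i}_k\},\\
\hat\gamma^i_k&=(1-\alpha_k)\hat\gamma^i_{k-1}+\alpha_k\mathds{1}\{A^i_k\}.
\end{align*}
Here $\hat\mu^i_k$ is the aggregate belief and $\hat\gamma^i_k$ the empirical action frequency. The \emph{score} of action $b$ is
\[
S^i_k(b)=\sum_{x\in\mathbb{X}}\hat Q^i_k(b,x)\,\hat\mu^i_k(x).
\]
The \emph{greedy action} $B^i_k$ maximizes $S^i_k$, under any fixed rule for equal scores. With probability $1-\delta$ the next profile is $A_{k+1}=B_k$. Otherwise all agents explore and $A_{k+1}$ is uniform. Thus exploration produces any given profile with probability $\rho=\delta n^{-N}$, independently of the past and of the shocks. We denote the history through stage $k$ by $\F_k$.

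Let $\bar u^i(b)$ be the mean reward of $b$ against uniform opponents, and let $\G_\delta$ be the game with rewards
\[
u^i_\delta(a)=(1-\delta)u^i(a)+\delta\bar u^i(a^i).
\]
If $B_k=a$, the conditional mean of $u^i(b,A^{-i}_{k+1})$ is $u^i_\delta(b,a^{-i})$. Sections~\ref{sec:scores}--\ref{sec:main} use two assumptions.

\begin{assumption}\label{a1}
The game $\G_\delta$ is acyclic and has no ties.
\end{assumption}

\begin{assumption}\label{a2}
Either $p<3q/2$, or the rewards are deterministic.
\end{assumption}

Corollary~\ref{cor} derives Assumption~\ref{a1} from properties of $\G$. Assumption~\ref{a2} holds whenever $p\le3/4$ or $q>2/3$, and so for the choice $(p,q)=(0.7,0.6)$ of \cite{kb}. It also allows $p\le q$, which \cite{kb} excludes. We fix a generalized ordinal potential $\Phi$ of $\G_\delta$, and let $g_0>0$ be the smallest absolute change in $u^i_\delta$ caused by a deviation of agent $i$, over all $i$.

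\textit{Problem Statement:} The \emph{settling time} $\tau$ is the least $k$ such that $B_k$ is a pure Nash equilibrium of $\G_\delta$ and $B_j=B_k$ for all $j\ge k$. We set $\tau=\infty$ if there is no such $k$. We aim to show that $\tau$ is finite and to bound its tail.

\section{Scores and Leads}\label{sec:scores}

\subsection{Regular Stages}

Fix $\vartheta>\max\{0,p-q\}$, with $\vartheta<q/2$ in the case $p<3q/2$. Stage $k\ge1$ is \emph{regular} if, for all $i,b,x$, agent $i$ has visited $(b,x)$ at least $\rho k/2$ times, and
\[
\hat\mu^i_k(x)\ge\rho/2,\qquad |\hat Q^i_k(b,x)-\bar r^i(b,x)|\le k^{-\vartheta}.
\]

\begin{lemma}\label{lem:reg}
The probability that some stage $j\ge k$ is irregular is at most $C\exp(-k^c)$.
\end{lemma}

\begin{proof}
After $m$ averaging steps with sizes $\beta_1,\dots,\beta_m$, input $s$ has weight $\beta_s\prod_{t=s+1}^m(1-\beta_t)$, where $s=0$ stands for the initial value. These weights sum to one. Since $1/\beta_t-1/\beta_{t-1}\le1$, we have $\beta_{t-1}(1-\beta_t)\le\beta_t$. Hence each weight is at most $\beta_m$, and so is the sum of their squares. The same holds for $\alpha$.

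At each stage $s\ge1$, every entry is visited with conditional probability at least $\rho$. By Azuma's inequality, the first two requirements fail at stage $k$ with probability at most $C\exp(-ck^p)$.

The rewards at successive visits to a fixed entry are i.i.d. If $\vartheta<q/2$, then for each $m\in[\rho k/2,k+1]$ the error after $m$ visits exceeds $k^{-\vartheta}$ with probability at most $C\exp(-ck^{q-2\vartheta})$. In the remaining case, rewards are deterministic and $q\le2/3$, so this error is at most $C\exp(-ck^{1-q})$. A union bound over $m$, entries and stages completes the proof.
\end{proof}

Put $\xi^i_s=R^i_s-u^i(A_s)$ and $w^i_s=\beta_m\hat\mu^i_s(X^{-i}_s)$, where $\beta_m$ is the table step used by $i$ at stage $s$. Updating first the belief and then the table gives
\begin{align}
S^i_s(b)-S^i_{s-1}(b)={}&\alpha_s\big(u^i(b,A^{-i}_s)-S^i_{s-1}(b)+e^i_s(b)\big)\nonumber\\
&+\mathds{1}_{\{A^i_s=b\}}w^i_s\xi^i_s,\label{eq:score}
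\end{align}
where
\[
e^i_s(b)=\big(1-\mathds{1}_{\{A^i_s=b\}}w^i_s/\alpha_s\big)\,(\hat Q^i_{s-1}-\bar r^i)(b,X^{-i}_s).
\]
Scores are bounded, and $w^i_s$ is determined by $\F_{s-1}$ and $A_s$. If stage $s-1$ is regular, the choice of $\vartheta$ yields
\begin{equation}\label{eq:reg}
c\beta_s\le w^i_s\le C\beta_s,\qquad e^i_s(b)=o(1).
\end{equation}

\subsection{Two Scales}

The last term of \eqref{eq:score} can dominate the first when $p>q$, but only for actions whose rewards are random.

\begin{definition}
Action $b$ of agent $i$ is \emph{noisy} if $p>q$ and its reward has positive variance at some $x\in\mathbb{X}$. Otherwise it is \emph{quiet}. An \emph{alternative} to a profile $a$ is a pair $(i,b)$ with $b\ne a^i$. The \emph{lead} of $a$ over it is
\[
D_k=S^i_k(a^i)-S^i_k(b).
\]
The alternative and its lead are \emph{fine} if $a^i$ and $b$ are both quiet, and \emph{coarse} otherwise. They are \emph{improving} if $u^i_\delta(b,a^{-i})>u^i_\delta(a)$.
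\end{definition}

A profile whose leads are all positive is greedy. Following a regular stage, the difference of two quiet scores moves by at most $C_1\alpha_s$, for a constant $C_1\ge g_0$ that we now fix. A coarse lead moves by at most $C\beta_s$. Define
\[
\ell_k=\beta_k^2/\alpha_k,\qquad T_k=\beta_k^2/\alpha_k^2.
\]
The \emph{unit} $h_k$ of a lead is $\alpha_k$ if it is fine and $\ell_k$ if it is coarse.

We need $\ell_k$ and $T_k$ only when noisy actions exist. In that case $\ell_k$ decreases to zero, $\alpha_k=o(\beta_k)$, $\beta_k=o(\ell_k)$, $T_k\to\infty$, and $T_k=o(1/\alpha_k)$. For fixed $t\in(0,1]$ and $j=k+\lceil tT_k\rceil$, it follows that $\ell_j/\ell_k\to1$ and
\begin{equation}\label{eq:window}
\frac1{\ell_k}\sum_{s=k+1}^j\alpha_s\to t,\qquad
\frac1{\ell_k^2}\sum_{s=k+1}^j\beta_s^2\to t.
\end{equation}

The next lemma is an improvement principle that holds up to a bounded number of units.

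\begin{lemma}\label{lem:hold}
There is a constant $y>0$ with the following property. Fix a profile $a$ and a large $k$. Let $J$ be the set of $j\ge k$ such that stages $k,\dots,j-1$ are regular and have greedy profile $a$. Put $\Sigma_j=\sum_{s=k+1}^j\alpha_s$, and condition on $\F_k$.

(i) With probability at least $3/4$, for all $j\in J$, every non-improving lead satisfies
\begin{equation}\label{eq:up}
D_j\ge\min\{g_0/4,\ D_k-yh_k+g_0\Sigma_j/8\},
\end{equation}
and every improving lead satisfies
\begin{equation}\label{eq:down}
D_j\le D_k+yh_k-g_0\Sigma_j/8.
\end{equation}

(ii) With probability at least $1-C\exp(-k^c)$, every non-improving lead with $D_k\ge g_0/4$ is positive for all $j\in J$.
\end{lemma}

\begin{proof}
Fix $(i,b)$ and let $g=u^i_\delta(a)-u^i_\delta(b,a^{-i})$. For $s\in J$ with $s>k$, \eqref{eq:score} and \eqref{eq:reg} give
\[
D_s-D_{s-1}=\alpha_s(g-D_{s-1}+o(1))+M_s.
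\]
Set $M_s=0$ outside $J$. Then $(M_s)$ is a martingale difference sequence with $M_s^2\le C\alpha_sh_s\le C\alpha_sh_k$. By Hoeffding's lemma, for small $c$ both processes
\[
\exp\Big[\frac c{h_k}\Big(\pm\sum_{s=k+1}^jM_s-\frac{g_0}8\Sigma_j\Big)\Big]
\]
are supermartingales. The maximal inequality shows that, except with probability $2e^{-cy}$,
\begin{equation}\label{eq:m1}
\Big|\sum_{s=k+1}^jM_s\Big|\le yh_k+\frac{g_0}8\Sigma_j\quad\text{for all }j.
\end{equation}
Also, $\sum_{s>k}(\alpha_s^2+\beta_s^2)\le Ck^{1-2\min\{p,q\}}$. By Azuma's maximal inequality, except with probability $C\exp(-k^c)$,
\begin{equation}\label{eq:m2}
\Big|\sum_{s=k+1}^jM_s\Big|\le\frac{g_0}{16}\quad\text{for all }j.
\end{equation}
Choose $y$ so that \eqref{eq:m1} and \eqref{eq:m2} hold for all alternatives with probability at least $3/4$.

If $g\le-g_0$, then $D_{s-1}\ge0$ makes the drift at most $-g_0\alpha_s/4$, and \eqref{eq:m1} gives \eqref{eq:down}.

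If $g\ge g_0$, the drift is at least $g_0\alpha_s/4$ whenever $D_{s-1}\le g_0/2$. If the lead is at most $g_0/2$ throughout $[k,j-1]$, then \eqref{eq:m1} gives \eqref{eq:up}. Otherwise, sum from the last stage in this interval at which it exceeds $g_0/2$. Only the first drift term can be negative, so \eqref{eq:m2} gives $D_j\ge g_0/2-g_0/8-C\alpha_k\ge g_0/4$.

For (ii), sum from the last stage before $j$ at which the lead is at least $g_0/4$. Then \eqref{eq:m2} alone gives $D_j\ge g_0/8-C\alpha_k>0$.
\end{proof}

\section{Steering the Scores}\label{sec:steer}

We now show that certain useful movements of the scores have probability bounded away from zero, however late the stage. A \emph{condition} $\cE$ is a sequence of events $\cE_k\in\F_k$.

\begin{definition}
We write $\cE\go\cE'$ if there are $c,C>0$ such that the following holds for all large $k$. On $\cE_k$, with probability at least $c$ given $\F_k$, some stage $j\in[k,k+C/\alpha_k]$ is irregular or satisfies $\cE'_j$.
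\end{definition}

This relation is transitive: condition on the first such $j$, and note that $\alpha_k/\alpha_j$ is bounded. Moreover, if $\cE\go\cE''$ and $\cE'\go\cE''$, then $\cE\cup\cE'\go\cE''$.

An irregular stage counts as a success here, because Lemma~\ref{lem:reg} disposes of it at the end. We use the same convention in Lemmas~\ref{lem:push} and~\ref{lem:wide}: their events include the possibility of an irregular stage in the window. We may therefore stop all martingales at the first irregular stage and use \eqref{eq:reg} throughout.

Fix $L=y+C_1+3$. We use three conditions on the leads of a profile $a$.
\begin{itemize}
\item $\cE(a;K,\eta)$: fine leads are at least $K\alpha_k$, and coarse leads are at least $\eta\ell_k$.
\item $\cH(a,\eta)$: $\cE(a;0,\eta)$ holds, and some improving fine lead is at most $L\alpha_k$.
\item $\cW(a,\eta)$: all leads are at least $\eta\ell_k$.
\end{itemize}

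\subsection{Steering by Exploration}

Several agents may be about to switch together, and their joint move may lower $\Phi$. Rather than separate them, we let exploration install the profile of highest potential among the actions in contention.

\begin{lemma}\label{lem:fine}
For every profile $a$ and every $\eta>0$,
\begin{align*}
\cE(a;0,\eta)&\go\bigcup_{z:\ \Phi(z)\ge\Phi(a)}\cE(z;2L,\eta/2),\\
\cH(a,\eta)&\go\bigcup_{z:\ \Phi(z)>\Phi(a)}\cE(z;2L,\eta/2).
\end{align*}
\end{lemma}

\begin{proof}
Let $C_2$ be the constant in \eqref{eq:gain} below. Put $K_0=L$. Given $K_r$, choose an integer $m_r$ and define $K_{r+1}$ by
\[
g_0m_r-C_2\sqrt{m_r}\ge K_r+2L,\quad K_{r+1}=K_r+C_1m_r+2L.
\]
There are fewer than $Nn$ alternatives. Hence, for some $r<Nn$, no fine lead at stage $k$ lies in $(K_r\alpha_k,K_{r+1}\alpha_k]$.

Let $Y^i$ consist of $a^i$ and the fine alternatives of $i$ with lead at most $K_r\alpha_k$. Let $z$ maximize $\Phi$ on $\prod_iY^i$. Then $\Phi(z)\ge\Phi(a)$. Under $\cH(a,\eta)$ the product contains an improvement of $a$, so the inequality is strict. Since $\G_\delta$ has no ties, maximality also gives
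\[
u^i_\delta(z)-u^i_\delta(b,z^{-i})\ge g_0\quad\text{for }b\in Y^i\setminus\{z^i\}.
\]

Take a list of $m=m_r$ profiles in which each $z'$ appears $m\big((1-\delta)\mathds{1}_{\{z'=z\}}+\rho\big)$ times, rounded up or down. With probability $\rho^m$, the next $m$ stages are exploration stages that follow this list. Condition on this event, which is independent of the shocks.

Let $b\in Y^i\setminus\{z^i\}$. Both $b$ and $z^i$ are quiet. Their scores stay within $(K_r+C_1m)\alpha_k$ of each other, so the terms $-S^i_{s-1}$ and $e^i_s$ in \eqref{eq:score} contribute $o(\alpha_k)$ to their difference. The mean rewards contribute at least $(g_0m-C)\alpha_k$. The noise has mean zero and variance at most $Cm\alpha_k^2$. By Chebyshev's inequality, with probability at least $1/2$, each such difference $S^i(z^i)-S^i(b)$ grows by at least
\begin{equation}\label{eq:gain}
(g_0m-C_2\sqrt m)\,\alpha_k,
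\end{equation}
where $C_2$ does not depend on $m$ or $r$. It therefore ends at $2L\alpha_k$ or more.

Now let $b\notin Y^i$. It is fine for $z$ exactly when it is fine for $a$. If it is fine, the lead of $z$ ends at no less than $(K_{r+1}-K_r-C_1m)\alpha_k=2L\alpha_k$. If it is coarse, the lead ends at no less than $\eta\ell_k-K_r\alpha_k-Cm\beta_k\ge\eta\ell_k/2$. As the units decrease, $\cE(z;2L,\eta/2)$ holds at stage $k+m$.
\end{proof}

\subsection{Steering by Reward Noise}

In this subsection, at least one action is noisy. A bounded number of exploration stages cannot move a coarse lead by one unit. The shocks can.

\begin{lemma}\label{lem:push}
Let $\eta>0$, and let $v=(v^i(b))$ be a fixed vector that vanishes on quiet actions. There are $t\in(0,1]$ and $c>0$ such that, for large $k$ and $j=k+\lceil tT_k\rceil$, with probability at least $c$ given $\F_k$,
\begin{equation}\label{eq:push}
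|S^i_j(b)-S^i_k(b)-v^i(b)\ell_k|\le\eta\ell_k\quad\text{for all }i,b.
\end{equation}
\end{lemma}

\begin{proof}
We change the measure. For each noisy $(i,b)$, fix an $x$ at which the reward has variance $\sigma^2>0$. Let $P_s\ge\rho$ be the probability, given $\F_{s-1}$, that agent $i$ visits $(b,x)$ at stage $s$. When this visit occurs, put
\[
\lambda^i_s=\frac{\alpha_sv^i(b)}{t\,w^i_s\,\sigma^2P_s}.
\]
If $i$ visits none of its selected entries, or an irregular stage has occurred in $[k,s-1]$, put $\lambda^i_s=0$. By \eqref{eq:reg}, $|\lambda^i_s|\le C_tT_k^{-1/2}$, where $C_t$ depends on $t$ and $v$.

Given $\F_{s-1}$ and $A_s$, the variables $\xi^i_s$ are independent, centered and bounded. Hence
\[
Z=\prod_{s=k+1}^j\prod_{i=1}^N(1+\lambda^i_s\xi^i_s)
\]
is positive for large $k$ and has conditional mean one. Its conditional second moment is at most $(1+CC_t^2/T_k)^{N(j-k)}$, which is bounded in $k$.

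Let $\mathbb{P}'$ be the law with density $Z$. Under $\mathbb{P}'$, the conditional law of $A_s$ is unchanged, and the last term of \eqref{eq:score} has conditional mean $\alpha_sv^i(b)/t$. By \eqref{eq:window}, these means add up to $(v^i(b)+o(1))\ell_k$. The centered terms have total variance at most $Ct\ell_k^2$, and the other terms of \eqref{eq:score} add up to at most $Ct\ell_k$ in absolute value. For large $k$, these constants $C$ do not depend on $t$.

For small $t$, Chebyshev's inequality thus gives the event $U$ of the lemma probability at least $1/2$ under $\mathbb{P}'$. By the Cauchy--Schwarz inequality, $\mathbb{P}(U\mid\F_k)\ge1/(4\,\mathbb{E}[Z^2\mid\F_k])\ge c$.
\end{proof}

The error in \eqref{eq:push} is much larger than the unit of a fine lead. Before using Lemma~\ref{lem:push}, we must therefore bring the fine leads up to the coarse scale.

\begin{lemma}\label{lem:wide}
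For each $\eta\in(0,1]$ there is $\eta'\in(0,1]$ with the following property for large $k$. On $\cE_k(a;L,\eta)$, with probability at least $1/2$ given $\F_k$, there is a stage $j\in[k,k+\lceil T_k\rceil]$ at which either
\begin{itemize}
\item $\cH(a,\eta/2)$ holds, or
\item $\cW(a,\eta')$ holds and all leads satisfy $|D_j-D_k|\le\ell_k/2$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:score}, \eqref{eq:window} and Doob's inequality, we can fix $t\in(0,1]$ so that, with probability at least $3/4$, no lead moves by more than $\eta\ell_k/2$ during the next $\lceil tT_k\rceil$ stages. Intersect this event with that of Lemma~\ref{lem:hold}(i).

In this window, coarse leads stay at or above $\eta\ell_k/2$. Non-improving fine leads stay positive while $a$ is greedy, by \eqref{eq:up}. Hence $a$ remains greedy until some improving fine lead is at most $L\alpha_j$. At the first such stage all fine leads are still nonnegative, because $L>C_1$, and so $\cH(a,\eta/2)$ holds.

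Suppose there is no such stage in the window. Applying \eqref{eq:down} at its end shows that every improving fine lead had $D_k\ge g_0t\ell_k/10$. Put $t'=g_0t/(20C_1)$ and $j=k+\lceil t'T_k\rceil$. Each of these leads satisfies
\[
D_j\ge D_k-C_1(j-k)\alpha_k\ge g_0t\ell_k/21.
\]
By \eqref{eq:up}, non-improving fine leads satisfy $D_j\ge g_0t'\ell_k/10$. This is the second outcome.
\end{proof}

\section{Convergence of Two-Timescale Agg-FP}\label{sec:main}

We can now state and prove the main theorem.

\begin{theorem}\label{thm}
Let the agents use two-timescale agg-FP in an anonymous game with random payoffs, under Assumptions~\ref{a1} and~\ref{a2}. Then, for all $k\ge1$,
\[
\mathbb{P}(\tau>k)\le\begin{cases}C\exp(-k^c),&p<1,\\ Ck^{-c},&p=1.\end{cases}
\]
In particular, the greedy profile settles almost surely at a (random) pure Nash equilibrium $a_*$ of $\G_\delta$. With $\pi^i_*=(1-\delta)\mathds{1}\{a^i_*\}+\delta\mathbf{1}/n$, we have $\pi_*\in\mathbb{NE}_{2N\delta\Delta}(\G)$ and, almost surely,
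\[
\|\hat\gamma_k-\pi_*\|=O\big(\sqrt{\alpha_k\log k}\big).
\]
\end{theorem}

\begin{proof}
Let $\Lock$ be the condition that some pure Nash equilibrium of $\G_\delta$ has all its leads at least $g_0/4$. Steps 1--3 prove that
\begin{equation}\label{eq:claim}
\cE(a;2L,\eta)\go\Lock\quad\text{for all }a\text{ and }\eta\in(0,1].
\end{equation}
We use downward induction on $\Phi(a)$. Suppose that \eqref{eq:claim} holds for all profiles of higher potential than $a$. Lemma~\ref{lem:fine} then gives, for all $\eta\in(0,1]$ and all $z$ with $\Phi(z)>\Phi(a)$,
\begin{equation}\label{eq:ind}
\cH(a,\eta)\go\Lock,\qquad \cE(z;0,\eta)\go\Lock.
\end{equation}
If $a$ maximizes $\Phi$, then $\cH(a,\eta)$ is empty and \eqref{eq:ind} is vacuous.

\textit{Step 1: Enlarging the leads.} We show that
\[
\cE(a;2L,\eta)\go\Lock\cup\cE(a;2L,2L).
\]
Without noisy actions there are no coarse leads, and nothing to prove. Otherwise, Lemma~\ref{lem:wide} and \eqref{eq:ind} let us start from $\cW(a,\eta')$. Apply Lemma~\ref{lem:push} with accuracy $\eta'/4$, taking $v^i(a^i)=2L+1$ for noisy $a^i$ and $v^i(b)=-(2L+1)$ for noisy $b\ne a^i$. Every coarse lead grows by at least $2L\ell_k$. Every fine lead ends at no less than $\eta'\ell_k/2\ge2L\alpha_k$.

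\textit{Step 2: Waiting.} Start from $\cE(a;2L,2L)$ and work on the event of Lemma~\ref{lem:hold}(i). While $a$ is greedy, all non-improving leads stay at or above $(L+3)h_k$. Note also that $\Sigma_j$ exceeds any given constant within $C/\alpha_k$ stages, for suitable $C$.

If $a$ is an equilibrium of $\G_\delta$, it has no improving alternative. It stays greedy, and \eqref{eq:up} gives $\Lock$ once $\Sigma_j\ge2$. This proves \eqref{eq:claim} for such $a$.

Otherwise, \eqref{eq:down} and the boundedness of scores give a first stage $j\le k+C/\alpha_k$ at which an improving lead is at most $Lh_j$. One stage earlier all leads exceeded $L$ units, so $\cE(a;0,1)$ holds at $j$. If an improving fine lead is at most $L\alpha_j$, we have $\cH(a,1)$, and \eqref{eq:ind} applies. If not, we have reached the following condition $\mathsf{V}$:
\begin{itemize}
\item $\cE(a;L,1)$ holds;
\item some improving coarse lead is at most $L$ units;
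\item all non-improving coarse leads are at least $L+3$ units.
\end{itemize}

\textit{Step 3: Moving one agent.} We show that $\mathsf{V}\go\Lock$. By Lemma~\ref{lem:wide} and \eqref{eq:ind}, we may start from a stage $k$ at which $\cW(a,\eta')$ holds, some improving coarse alternative $(i,b)$ has lead at most $(L+1)\ell_k$, and all non-improving coarse leads are at least $(L+2)\ell_k$.

We apply Lemma~\ref{lem:push} with accuracy $\eta'/4$ and a vector $v$ supported on the actions of $i$. The other agents end with leads of at least $\eta'\ell_k/2$.

If $b$ is noisy, take $v^i(b)=L+2$ and all other entries zero. Then $b$ ends at least $\ell_k/2$ above every other action of $i$.

If $b$ is quiet, then $a^i$ is noisy, so all alternatives of $i$ are coarse. Take $v^i=-(L+2)$ on every noisy action of $i$. Then $b$ ends at least $\ell_k/2$ above every noisy action and every non-improving alternative of $i$. The action with the top score is therefore quiet and improving, and its coarse leads are at least $\ell_k/2$.

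In both cases we reach $\cE(z;0,\eta'/2)$ for an improvement $z$ of $a$. Now \eqref{eq:ind} completes the induction.

\textit{Step 4: Starting from any history.} Let $\mathsf{All}$ be the condition that always holds. We claim that $\mathsf{All}\go\bigcup_a\cE(a;0,1/2)$. Without noisy actions, take $a=B_k$.

Otherwise, let $v^i_0(b)=b$ for noisy $b\in[n]$ and $v^i_0(b)=0$ for quiet $b$. Consider the vectors $v=3rv_0$ for $r=0,\dots,Nn^2$. For two actions $b\ne b'$ of agent $i$, not both quiet, the number
\[
\big(S^i_k(b)-S^i_k(b')\big)/\ell_k+v^i(b)-v^i(b')
\]
lies in $[-1,1]$ for at most one $r$. Hence some $r$ avoids this interval for all such pairs. Lemma~\ref{lem:push}, with this $v$ and accuracy $1/4$, separates all these pairs by at least $\ell_k/2$. The resulting greedy profile proves the claim.

Together with Lemma~\ref{lem:fine} and \eqref{eq:claim}, this gives $\mathsf{All}\go\Lock$.

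\textit{Step 5: The bounds.} Take $c_0,C_0$ from this last relation. Put $k_0=\lceil\sqrt k\rceil$ and $k_{r+1}=k_r+\lceil C_0/\alpha_{k_r}\rceil$. For large $k$, the probability that all stages in $[k_0,k_r]$ are regular and violate $\Lock$ is at most $(1-c_0)^r$. We can have $k_r\le k$ with $r\ge ck^{1-p}$ if $p<1$, and with $r\ge c\log k$ if $p=1$.

By Lemma~\ref{lem:reg}, all stages from $k_0$ on are regular except with probability $C\exp(-k^c)$. Apply Lemma~\ref{lem:hold}(ii) at the first of them that satisfies $\Lock$. Outside a further event of probability $C\exp(-k^c)$, the equilibrium stays greedy forever. This proves the tail bound.

For $s>\tau$, the conditional mean of $\mathds{1}\{A^i_s\}$ is $\pi^i_*$. By the weight bounds in the proof of Lemma~\ref{lem:reg}, the earlier stages have total weight at most $(\tau+1)\alpha_k$ in $\hat\gamma_k$. Azuma's inequality and the Borel--Cantelli lemma bound the martingale part by $O(\sqrt{\alpha_k\log k})$ almost surely.

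Finally, the product law $\pi^{-i}_*$ and the law defining $u^i_\delta(\cdot,a^{-i}_*)$ both put mass at least $1-(N-1)\delta$ on $a^{-i}_*$. Rewards under the two laws differ by at most $(N-1)\delta\Delta$. Thus $a^i_*$ is within $2(N-1)\delta\Delta$ of a best response to $\pi^{-i}_*$, and the agent's own exploration costs at most $\delta\Delta$.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{a2} hold.

(i) Suppose that $\G$ is acyclic and that every deviation changes the deviator's reward by at least $g>0$ in absolute value. For every $\delta<g/(g+\Delta)$, Theorem~\ref{thm} applies and $a_*$ is an exact Nash equilibrium of $\G$.

(ii) If $\G$ is a weighted potential game without ties, Theorem~\ref{thm} applies for all but finitely many $\delta\in(0,1)$.

(iii) Let $\G$ be any weighted potential game. Suppose that each agent adds to its observed rewards a bonus $\zeta^i(b)$ for playing $b$, with the bonuses drawn once, independently and uniformly from $[0,\delta]$. Then $\hat\gamma_k$ converges almost surely to a point of $\mathbb{NE}_\epsilon(\G)$, where $\epsilon=2N\delta(\Delta+\delta)+\delta$.
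\end{corollary}

\begin{proof}
In (i), $(1-\delta)g>\delta\Delta$, so each deviation has the same sign in $\G$ and $\G_\delta$.

In (ii), $\G_\delta$ has the weighted potential $(1-\delta)\Psi(a)+\delta\sum_i\bar u^i(a^i)/\omega_i$. The gain from each deviation is affine in $\delta$ and nonzero at $\delta=0$, so it vanishes for at most one $\delta$.

In (iii), the bonuses add $\sum_i\zeta^i(a^i)/\omega_i$ to this potential and almost surely remove all ties. Apply Theorem~\ref{thm} given the bonuses, and note that they change the gain from any deviation by at most $\delta$.
\end{proof}

\begin{remark}
Congestion games with a common set of routes are anonymous potential games \cite{rosenthal}, and they have no ties for almost every choice of link costs. Part (i) also covers two-action games in which agent $i$ strictly prefers action~1 when more than $t_i\notin\mathbb{Z}$ others play it, and action~2 otherwise. If $M$ agents play action~1, a generalized ordinal potential is $\binom M2-\sum_{i:a^i=1}t_i$, whatever the sizes of the rewards. \qedwhite
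\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm} is unchanged if counts are replaced by the opponents' full profile. It thus covers model-free joint strategy FP in any finite game under the two assumptions. It is also unchanged if agents explore independently. In that case $\rho=(\delta/n)^N$, $u^i_\delta$ is the reward against independently exploring opponents, and the list in Lemma~\ref{lem:fine} follows the corresponding product law. \qedwhite
\end{remark}

\begin{remark}
Some randomness is necessary. With $\delta=0$ and deterministic rewards, identical agents that start with the same action act alike forever. They never reach a pure equilibrium of a congestion game whose pure equilibria all require them to split. \qedwhite
\end{remark}

\section{A Game That Separates Agg-FP from FP}

Index three agents by $\mathbb{Z}_3$. An action $a^i=(l^i,s^i)$ consists of a label $l^i\in\mathbb{Z}_3$ and a sign $s^i\in\{-1,1\}$. Let $I^i$ be the number of opponents of $i$ who play $(i+2,-1)$ or $(i,1)$. Let $d^i\in\{0,1,2\}$ be the residue of $l^i-i$. Define
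\begin{equation}\label{eq:game}
u^i(a)=s^1s^2s^3\,(1+8I^i)-40\,d^i.
\end{equation}
This game is anonymous, and it is not polymatrix.

In $\delta$-greedy FP, each agent best responds to the product of the others' empirical frequencies, with exploration as before. Its mean dynamics is the $\delta$-greedy BR dynamics
\[
\dot\pi^i\in(1-\delta)\,\mathrm{BR}^i(\pi^{-i})+\delta\mathbf{1}/n-\pi^i.
\]
We use the following result of Faure and Roth \cite{fr}. Consider a bounded stochastic approximation of a differential inclusion whose right side is upper semicontinuous, with nonempty compact convex values and linear growth. Suppose that the noise is a bounded martingale difference sequence, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Suppose also that an attractor contains a point each of whose neighborhoods is visited with positive probability after any given time. Then the process converges to that attractor with positive probability.

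\begin{proposition}\label{prop}
Consider the game \eqref{eq:game} with any $\delta\in(0,1)$.

(i) Under Assumption~\ref{a2}, the greedy profile of two-timescale agg-FP settles almost surely at a pure Nash equilibrium of $\G$.

(ii) The $\delta$-greedy BR dynamics has an asymptotically stable periodic orbit disjoint from $\mathbb{NE}_\epsilon(\G)$, where $\epsilon=(1-\delta)^2/8$. With known rewards, $\delta$-greedy FP converges to this orbit with positive probability.
\end{proposition}

\begin{proof}
The first term of \eqref{eq:game} averages to zero when either opponent plays uniformly. Hence $\G_\delta$ is obtained by multiplying that term by $1-\delta$. The term has absolute value between $1$ and $17$. It follows that $\G$ and $\G_\delta$ have no ties and the same improvements, along which $s^1s^2s^3-3\sum_id^i$ increases. Theorem~\ref{thm} gives (i).

For (ii), write $\pi^i=(1-\delta)\nu^i+\delta\mathbf{1}/6$. Best responses of $i$ always have label $i$, so the components of $\nu^i$ on other labels decay as $e^{-t}$. Consider the invariant set where they vanish, and let $m_i$ be the mean sign under $\nu^i$. Action $(i,s)$ then earns
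\[
(1-\delta)^2\,s\,m_{i+1}(5m_{i+2}-4).
\]
While $\max_i|m_i|<4/5$, the dynamics is therefore
\[
\dot m_i=-\operatorname{sgn}(m_{i+1})-m_i.
\]
This is the BR dynamics of Jordan's game \cite{jordan}, whose stable cycle is studied in \cite{gh}. We recall the computation.

From $(0,-\phi,\psi)$ with $\phi,\psi>0$, the solution heads toward $(1,-1,-1)$ until it reaches $(\phi',-\psi',0)$, where
\[
\phi'=\frac{\psi}{1+\psi},\qquad \psi'=\frac{\phi+\psi}{1+\psi}.
\]
The symmetry $m\mapsto-(m_3,m_1,m_2)$ takes this point to $(0,-\phi',\psi')$. The map $(\phi,\psi)\mapsto(\phi',\psi')$ has the fixed point $\psi=(\sqrt5-1)/2$, $\phi=\psi^2$. There its Jacobian is nonnegative, with row sums $\psi^2<1$ and $\psi+\psi^3<1$. We obtain an attracting hexagon on which $\max_i|m_i|\le\psi<4/5$.

Near the hexagon, agents switch one at a time, and the smooth switching surfaces are crossed transversally. The return map in the full belief space is thus smooth. Its derivative is block triangular, and the additional block contracts because the other labels decay. Hence the hexagon is an attractor in the full space.

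At each of its points, some $i$ has $|m_{i+1}|\ge\phi>0.38$. Moreover $4-5m_{i+2}>0.9$, and $\pi^i$ puts probability at least $0.19$ on the worse sign. This agent can gain at least $2(0.38)(0.9)(0.19)(1-\delta)^2>\epsilon$.

Finally, exploration gives every finite sequence of profiles positive probability, so every neighborhood of every belief can be reached arbitrarily late. The result of \cite{fr} applies.
\end{proof}

For small $\delta$, the limit of agg-FP lies in this set $\mathbb{NE}_\epsilon(\G)$. The conclusion of the theorem in \cite{kb} therefore holds in a game where both of its hypotheses fail.

\section{Conclusion}

Two-timescale agg-FP learns an exact pure Nash equilibrium in acyclic anonymous games without ties, with no polymatrix structure and no inertia. Its own exploration and the noise in its rewards are enough to resolve simultaneous switches, and it can succeed where FP cycles.

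Three questions remain. We do not know whether the theorem holds for random rewards when $p\ge3q/2$. We treat general ties only in weighted potential games, and only by adding bonuses. Lastly, our constants grow very quickly with $N$, so the tail bound is not a polynomial-time guarantee.

\begin{thebibliography}{99}

\bibitem{brown} G. W. Brown, ``Iterative solution of games by fictitious play,'' in \emph{Activity Analysis of Production and Allocation}. Wiley, 1951.

\bibitem{kb} S. Kara and T. Ba\c{s}ar, ``Aggregate fictitious play for learning in anonymous polymatrix games (extended version),'' arXiv:2508.19371, 2025.

\bibitem{mas} J. R. Marden, G. Arslan, and J. S. Shamma, ``Joint strategy fictitious play with inertia for potential games,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.

\bibitem{myas} J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma, ``Payoff-based dynamics for multiplayer weakly acyclic games,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.

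\bibitem{chapman} A. C. Chapman, D. S. Leslie, A. Rogers, and N. R. Jennings, ``Convergent learning algorithms for unknown reward games,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.

\bibitem{ay} G. Arslan and S. Y\"uksel, ``Decentralized Q-learning for stochastic teams and games,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{berger} U. Berger, ``Brown's original fictitious play,'' \emph{J. Econ. Theory}, vol. 135, 2007.

\bibitem{fow} F. Z. Faizal, A. Ozdaglar, and M. J. Wainwright, ``Finite-sample guarantees for learning dynamics in zero-sum polymatrix games,'' arXiv:2407.20128, 2024.

\bibitem{hmc} S. Huang, Y. Mu, and G. Chen, ``Decentralized MARL for coarse correlated equilibrium in aggregative Markov games,'' arXiv:2603.27575, 2026.

\bibitem{gl} F. Germano and G. Lugosi, ``Global Nash convergence of Foster and Young's regret testing,'' \emph{Games Econ. Behav.}, vol. 60, 2007.

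\bibitem{msela} D. Monderer and A. Sela, ``Fictitious play and no-cycling conditions,'' working paper, 1997.

\bibitem{young} H. P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol. 61, 1993.

\bibitem{ms} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, 1996.

\bibitem{rosenthal} R. W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' \emph{Int. J. Game Theory}, vol. 2, 1973.

\bibitem{fr} M. Faure and G. Roth, ``Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor,'' \emph{Math. Oper. Res.}, vol. 35, 2010.

\bibitem{jordan} J. S. Jordan, ``Three problems in learning mixed-strategy Nash equilibria,'' \emph{Games Econ. Behav.}, vol. 5, 1993.

\bibitem{gh} A. Gaunersdorfer and J. Hofbauer, ``Fictitious play, Shapley polygons, and the replicator equation,'' \emph{Games Econ. Behav.}, vol. 11, 1995.

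\end{thebibliography}

\end{document}
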